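\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}

\title{A Short Proof that Newton Extremum Seeking is Stable for Strictly Convex Scalar Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of a strictly convex scalar map may vanish at the minimizer, leaving a model-based Newton algorithm with nothing to invert. McNamee, Krsti\'c, and Nili Ahmadabadi showed that perturbation-based Newton extremum seeking control (NESC) is nevertheless semiglobally practically asymptotically stable and locally practically exponentially stable. Their proof uses piecewise linear comparison functions, a three-term Lyapunov function, a linearization, and two averaging theorems.

We give a short proof by elementary calculus. The averaged Hessian estimate and the slope of the averaged gradient estimate are both integrals of one positive quantity. As a result, each dither period shrinks a weighted maximum norm of the error, up to a remainder quadratic in the period. Summing a geometric series gives one exponential bound that contains both stability claims.
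\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) minimizes an unknown map $J$ by dithering its input and demodulating its output. Gradient-based ESC (GESC) was shown to be stable locally in \cite{kw} and semiglobally in \cite{tnm}. Its speed depends on the unknown curvature of $J$, which Newton-based ESC (NESC) compensates with an estimate of the inverse Hessian \cite{moase,ghaffari,labar}. Analyses of NESC usually assume that the true Hessian is invertible.

McNamee, Krsti\'c, and Nili Ahmadabadi \cite[Th.~1]{source} removed this assumption for strictly convex scalar maps. They proved that NESC is semiglobally practically uniformly asymptotically stable (sGPUAS) and practically exponentially stable (PES). Their key discovery, on which we also build, is that the averaged Hessian estimate is positive even where $J''=0$. They bound the averaged estimates by piecewise linear functions made of chords and tangents. They then construct a global Lyapunov function for the average system and obtain sGPUAS from \cite{teel}. A separate linearization and \cite[Th.~10.4]{khalil} give PES. We know of no other proof. The later general result \cite{modelbased} does not apply, since it needs the model-based algorithm to be globally asymptotically stable, which fails when $J''$ vanishes at the minimizer.

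The tools used below have precedents. Scalar GESC is analyzed at a fixed dither amplitude in \cite{mimmo}, and our formula \eqref{eq:smooth} appears in \cite[Eq.~(5)]{williams}. Logarithmic coordinates for the inverse Hessian estimate are used in \cite{source,modelbased}. Checking decrease only at sampling times is an established approach to averaging \cite{aeyels}, applied once per dither period in \cite{rodrigues}. Euler steps in weighted maximum norms are familiar from contraction theory \cite{davydov}. We derive everything that we need, and the proof invokes none of these works.

{\itshape Main Contribution:} We reprove \cite[Th.~1]{source} in full by a simpler argument. The two identities \eqref{eq:slope}--\eqref{eq:curv}, together with \eqref{eq:smooth}, replace the chord and tangent constructions. The one-period inequality \eqref{eq:period} replaces the Lyapunov construction, the linearization, and both averaging theorems. The argument also gives slightly more: $J$ needs only one continuous derivative, and the exponential bound holds on every compact set of initial conditions.

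\section{Perturbations Smooth the Gradient in Gradient ESC}

Fix a dither amplitude $a\neq0$, and let $\tau=\omega t$ be the phase of a dither with rate $\omega>0$. GESC with gain $k>0$ is the law $\dot{\hat\theta}=-k\hat G(\omega t,\hat\theta)$, whose gradient estimate and its mean over $\tau$ are
\begin{align}
\hat G(\tau,\theta)&=\frac{2}{a}\sin\tau\;J(\theta+a\sin\tau),\\
\bar G(\theta)&=\frac{1}{\pi a}\int_0^{2\pi}\sin\tau\;J(\theta+a\sin\tau)\,d\tau. \label{eq:Gbar}
\end{align}
For $J\in C^1$, integration by parts with $\sin\tau=(-\cos\tau)'$ gives
\begin{equation}\label{eq:smooth}
\bar G(\theta)=\frac1\pi\int_0^{2\pi}\cos^2\tau\;J'(\theta+a\sin\tau)\,d\tau .
\end{equation}
Thus $\bar G$ is a weighted mean of the slopes that the dither visits.

\section{Newton ESC and Its Average}

NESC also uses a Hessian estimate. This estimate and its mean are
\begin{align}
\hat H(\tau,\theta)&=\frac{16}{a^2}\left(\sin^2\tau-\tfrac12\right)J(\theta+a\sin\tau),\\
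\bar H(\theta)&=\frac{8}{\pi a^2}\int_0^{2\pi}\!\left(\sin^2\tau-\tfrac12\right)J(\theta+a\sin\tau)\,d\tau. \label{eq:Hbar}
\end{align}
A Riccati filter with gain $\omega_l>0$ performs the inversion, which leads to the closed loop \cite{ghaffari}
\begin{align}
\dot{\hat\theta}&=-k\hat\Gamma\,\hat G(\omega t,\hat\theta), \label{eq:nesc1}\\
\dot{\hat\Gamma}&=\omega_l\hat\Gamma\big(1-\hat\Gamma\,\hat H(\omega t,\hat\theta)\big) \label{eq:nesc2}
\end{align}
on $\mathcal D=\{(\hat\theta,\hat\Gamma):\hat\Gamma>0\}$. Its average has $\bar G$ and $\bar H$ in place of $\hat G$ and $\hat H$. Throughout, $a$, $k$, and $\omega_l$ are arbitrary but fixed, and only $\omega$ is taken large.

\section{Problem Formulation and Assumptions}

We impose three conditions on $J:\mathbb R\to\mathbb R$.

\begin{asmp}\label{a1}
$J$ is continuously differentiable.
\end{asmp}
\begin{asmp}\label{a2}
$J$ is strictly convex, so $J'$ is strictly increasing.
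\end{asmp}
\begin{asmp}\label{a3}
$J$ attains its minimum at some $\theta^*$, so $J'(\theta^*)=0$.
\end{asmp}

These are the hypotheses of \cite{source}, with twice differentiability weakened to Assumption~\ref{a1}. The Appendix recalls the meanings of sGPUAS and PES, and $|\cdot|$ denotes the Euclidean norm.

\begin{thm}[NESC is sGPUAS and PES]\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, $\bar G$ has a unique zero $\theta_*$ and $\bar H$ is positive. With $\Gamma_*=1/\bar H(\theta_*)$, the system \eqref{eq:nesc1}--\eqref{eq:nesc2} is sGPUAS to the origin in the variables
\begin{equation}\label{eq:z1}
z=\big(\hat\theta-\theta_*,\ \ln(\hat\Gamma\bar H(\hat\theta))\big)
\end{equation}
and PES to the origin in the variables
\begin{equation}\label{eq:z2}
z=\big(\hat\theta-\theta_*,\ \hat\Gamma-\Gamma_*\big).
\end{equation}
Moreover, for each compact $\mathcal K\subset\mathcal D$ there are $C\geq1$ and $\lambda,\omega_0>0$ with the following property. If $\omega>\omega_0$, a solution that starts in $\mathcal K$ at any time $t_0$ exists for all $t\geq t_0$ and, for either choice of $z$, satisfies
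\begin{equation}\label{eq:main}
|z(t)|\leq C\,|z(t_0)|\,e^{-\lambda(t-t_0)}+C/\omega .
\end{equation}
\end{thm}

The statement in \cite{source} prints $1/H(\theta_*)$ for $\Gamma_*$. The proof there defines it as $1/\bar H(\theta_*)$, as we do.

\section{Motivating Example}

The map $J(\theta)=\theta^4$ has $J''(0)=0$, while
\begin{equation*}
\bar G(\theta)=(4\theta^2+3a^2)\,\theta,\qquad \bar H(\theta)=12\theta^2+2a^2 .
\end{equation*}
Hence $\theta_*=0$ and $\Gamma_*=1/(2a^2)$. In the coordinates $x_1=\hat\theta$ and $x_2=\ln(\hat\Gamma/\Gamma_*)$, the average system reads
\begin{align*}
\dot x_1&=-k\Gamma_*e^{x_2}(4x_1^2+3a^2)\,x_1,\\
\dot x_2&=\omega_l\big(1-e^{x_2+\varphi(x_1)}\big),
\end{align*}
where $\varphi(x_1)=\ln(1+6x_1^2/a^2)$. The first coordinate moves toward $0$ whatever the value of the second, and the second moves toward $-\varphi(x_1)$. The flow therefore enters every centered rectangle that is tall enough for its width. The proof below uses such a rectangle as the ball of a norm.

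\section{Main Results}

\subsection{Averaged Derivative Estimates}

Convexity enters only through the following proposition.

\begin{prop}\label{prop:signs}
Under Assumptions \ref{a1}--\ref{a3}, $\bar G$ and $\bar H$ are $C^1$, both $\bar G'$ and $\bar H$ are positive everywhere, and $\bar G$ has a unique zero $\theta_*$. This zero satisfies $|\theta_*-\theta^*|<|a|$.
\end{prop}
\begin{proof}
Since $J\in C^1$, differentiation under the integral sign in \eqref{eq:Gbar} and \eqref{eq:Hbar} shows that $\bar G,\bar H\in C^1$. Fix $\theta$ and put
\begin{equation*}
D(\tau)=a\sin\tau\,\big[J'(\theta+a\sin\tau)-J'(\theta)\big].
\end{equation*}
Because $J'$ is strictly increasing, $D(\tau)>0$ whenever $\sin\tau\neq0$. Differentiate \eqref{eq:Gbar}, and integrate \eqref{eq:Hbar} by parts using $\sin^2\tau-\frac12=(-\frac12\sin\tau\cos\tau)'$. This gives
\begin{align}
\bar G'(\theta)&=\frac{1}{\pi a^2}\int_0^{2\pi}D(\tau)\,d\tau>0, \label{eq:slope}\\
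\bar H(\theta)&=\frac{4}{\pi a^2}\int_0^{2\pi}D(\tau)\cos^2\tau\,d\tau>0, \label{eq:curv}
\end{align}
where the term $J'(\theta)$ in $D$ contributes nothing, since $\sin\tau$ and $\sin\tau\cos^2\tau$ have mean zero. Finally, $J'$ is negative to the left of $\theta^*$ and positive to the right, so \eqref{eq:smooth} gives $\bar G(\theta^*-|a|)<0<\bar G(\theta^*+|a|)$. The increasing function $\bar G$ has its only zero between these two points.
\end{proof}

\subsection{NESC Practical Stability}

We now estimate the dithered solutions directly, one period $p=2\pi/\omega$ at a time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:signs} provides $\theta_*$ and $\Gamma_*$. In the coordinates $x=(\hat\theta-\theta_*,\,\ln(\hat\Gamma/\Gamma_*))\in\mathbb R^2$, the system is
\begin{equation*}
\dot x=f(\omega t,x),\qquad f=\big(-k\hat\Gamma\hat G,\ \omega_l(1-\hat\Gamma\hat H)\big),
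\end{equation*}
where $f(\tau,x)$ is $C^1$, $2\pi$-periodic in $\tau$, and independent of $\omega$. Write
\begin{equation*}
\gamma=\ln(\hat\Gamma\bar H(\hat\theta))=x_2+\varphi(x_1),\quad
\varphi(s)=\ln\frac{\bar H(\theta_*+s)}{\bar H(\theta_*)} .
\end{equation*}
The mean of $f$ over $\tau$ is then
\begin{equation}\label{eq:fbar}
\bar f(x)=-\big(\alpha\,x_1,\ \beta\,(x_2+\varphi(x_1))\big),
\end{equation}
with
\begin{equation*}
\alpha(x)=k\hat\Gamma\,\frac{\bar G(\theta_*+x_1)}{x_1},\qquad
\beta(x)=\omega_l\,\frac{e^\gamma-1}{\gamma}.
\end{equation*}
Where the denominators vanish, we use the limits $k\hat\Gamma\bar G'(\theta_*)$ and $\omega_l$. By Proposition~\ref{prop:signs}, $\alpha$ and $\beta$ are continuous and positive on $\mathbb R^2$.

\emph{Step 1: An Euler step of $\bar f$ shrinks a norm.}
Choose $r>0$ so that $x\in[-r,r]^2$ on $\mathcal K$. Since $\varphi\in C^1$ and $\varphi(0)=0$, there is $L\geq1$ with $|\varphi(s)|\leq L|s|/2$ for $|s|\leq r$. Define
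\begin{equation*}
\|x\|=\max\{|x_1|,\,|x_2|/L\},\qquad R=\{x:\|x\|\leq r\}.
\end{equation*}
The rectangle $R$ contains $[-r,r]^2$. Let $\lambda>0$ be the minimum of $\min\{\alpha,\beta/2\}$ over $R$, and take $p$ so small that $p\alpha\leq1$ and $p\beta\leq1$ on $R$. In particular, $\lambda p\leq\frac12$. For $x\in R$, \eqref{eq:fbar} gives
\begin{align*}
|x_1+p\bar f_1(x)|&=(1-p\alpha)\,|x_1|,\\
|x_2+p\bar f_2(x)|/L&\leq(1-p\beta)\,|x_2|/L+p\beta\,|x_1|/2\\
&\leq(1-p\beta/2)\,\|x\|.
\end{align*}
Therefore
\begin{equation}\label{eq:euler}
\|x+p\bar f(x)\|\leq(1-\lambda p)\,\|x\|,\qquad x\in R.
\end{equation}

\emph{Step 2: A dither period is an Euler step up to $O(p^2)$.}
Let $c$ be both a bound for $\|f\|$ and a Lipschitz constant for $f$ in $x$, in the norm $\|\cdot\|$, for all $\tau$ and all $x$ in the doubled rectangle $2R$. Require also that $cp<r$ and $c^2p\leq\lambda r$. All our conditions on $p$ hold once $\omega$ exceeds some $\omega_0$.

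Suppose $x(t)\in R$. Moving at speed at most $c$, the solution cannot reach the boundary of $2R$ within time $p$. It therefore exists on $[t,t+p]$ and stays within $cp$ of $x(t)$ there. Since this interval is a full period,
\begin{multline*}
x(t+p)=x(t)+p\bar f(x(t))\\
+\int_t^{t+p}\big[f(\omega s,x(s))-f(\omega s,x(t))\big]\,ds .
\end{multline*}
The integrand has norm at most $c^2p$, so \eqref{eq:euler} yields
\begin{equation}\label{eq:period}
\|x(t+p)\|\leq(1-\lambda p)\,\|x(t)\|+c^2p^2 .
\end{equation}
The right side is at most $r$, because $c^2p\leq\lambda r$. Thus $x(t+p)\in R$, and the argument repeats. A solution with $x(t_0)\in R$ consequently exists and lies in $2R$ for all $t\geq t_0$, and summing the geometric series gives
\begin{equation*}
\|x(t_0+np)\|\leq e^{-\lambda np}\,\|x(t_0)\|+c^2p/\lambda,\qquad n=0,1,\dots
\end{equation*}
Within a period $x$ moves by at most $cp$, and $e^{\lambda p}<2$. Hence, for all $t\geq t_0$,
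\begin{equation}\label{eq:xbound}
\|x(t)\|\leq2\,\|x(t_0)\|\,e^{-\lambda(t-t_0)}+(c+c^2/\lambda)\,p .
\end{equation}

\emph{Step 3: The stability claims.}
The variables \eqref{eq:z1} and \eqref{eq:z2} equal $(x_1,\,x_2+\varphi(x_1))$ and $(x_1,\,\Gamma_*(e^{x_2}-1))$, respectively. Each map $x\mapsto z$ fixes the origin and is $C^1$ with a $C^1$ inverse. On the compact set $2R$, therefore, $|z|$ and $\|x\|$ are bounded by constant multiples of each other, and \eqref{eq:xbound} gives \eqref{eq:main}. For any $\varepsilon>0$, the last term of \eqref{eq:main} is below $\varepsilon$ when $\omega>\omega^*=\max\{\omega_0,C/\varepsilon\}$.

PES follows by taking for $\mathcal K$ a closed disc of radius $\delta<\Gamma_*$ about $(\theta_*,\Gamma_*)$.

For sGPUAS, let $\mathcal B$ and $\mathcal V$ be as in Definition~\ref{def:sgpuas}. The variables \eqref{eq:z1} map $\mathcal D$ homeomorphically onto $\mathbb R^2$, so we may take for $\mathcal K$ the preimage of the closure of $\mathcal V$. Put $\rho=\sup_{\mathcal V}|z|$ and choose $\varepsilon>0$ with $\{|z|\leq2\varepsilon\}\subset\mathcal B\cap\mathcal V$. By \eqref{eq:main}, the definition holds with $\mathcal W=\{|z|<C\rho+\varepsilon\}$, with $\mathcal Q=\{|z|<\varepsilon/C\}$, and with any $T>0$ such that $C\rho e^{-\lambda T}\leq\varepsilon$. No other point can replace $\theta_*$ in this conclusion, since \eqref{eq:main} gives $\limsup_{t\to\infty}|\hat\theta(t)-\theta_*|\leq C/\omega$.
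\end{proof}

\section{Conclusions}

Both stability properties of scalar NESC follow from the monotonicity of $J'$ and an estimate over one dither period. The norm and the constants in \eqref{eq:main} depend on the set of initial conditions. A semiglobal statement allows this, which is why no global Lyapunov function has to be constructed.

The identities \eqref{eq:slope}--\eqref{eq:curv} also show that $\bar H<4\bar G'$. The Jacobian of \eqref{eq:fbar} at the origin is triangular, with eigenvalues $-\omega_l$ and $-k\bar G'(\theta_*)/\bar H(\theta_*)<-k/4$. The gains alone thus guarantee a local convergence rate for the average system, for every admissible map and every dither amplitude.

\appendices
\section{Practical Stability}

The following notions are those used in \cite{source}, where the first is attributed to \cite{labar}. They concern a time-varying system with state $z$ that depends on the parameter $\omega$.

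\begin{defn}\label{def:sgpuas}
The origin is sGPUAS if, given bounded neighborhoods $\mathcal B$ and $\mathcal V$ of the origin, one can find bounded neighborhoods $\mathcal Q\subset\mathcal B$ and $\mathcal W\supset\mathcal V$ of the origin and a threshold $\omega^*$ as follows. For each $\omega>\omega^*$ there is $T$ such that, for every initial time $t_0$:
\begin{enumerate}
\item solutions starting in $\mathcal V$ remain in $\mathcal W$ for all $t\geq t_0$;
\item solutions starting in $\mathcal Q$ remain in $\mathcal B$ for all $t\geq t_0$;
\item solutions starting in $\mathcal V$ lie in $\mathcal B$ for all $t\geq t_0+T$.
\end{enumerate}
\end{defn}

\begin{defn}
The origin is PES if there are $\delta,C,\lambda>0$ as follows. For each $\varepsilon>0$ there is $\omega^*$ such that, whenever $\omega>\omega^*$ and $|z(t_0)|<\delta$,
\begin{equation*}
|z(t)|\leq C\,|z(t_0)|\,e^{-\lambda(t-t_0)}+\varepsilon\qquad\text{for all }t\geq t_0 .
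\end{equation*}
\end{defn}

\end{document}
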